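# Provable State Compression for Imitation Requires Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation for imitation is usually chosen before the target policy is known. Nachum and Yang showed that if the representation predicts rewards and next states, then behavioral cloning on it recovers the return of *any* target, however badly that target is aliased. In this work, we ask how small a representation with this guarantee can be when the MDP has no low-dimensional structure. The answer depends on whether the representation is random. We construct MDPs with a constant number of actions in which every fixed $d$-dimensional representation loses $\Omega(\gamma(1-d/|S|))$ on some target, even with unlimited demonstrations. In contrast, *every* MDP has a random state aggregation, drawn without knowledge of the target, whose size is independent of $|S|$ and on which cloning has expected error at most $\epsilon$. For a fixed discount and a fixed number of actions, at least six, the optimal worst-case size of such an aggregation is $\exp(\exp(\tilde\Theta(1/\epsilon)))$.

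## 1 Introduction

Behavioral cloning (BC) fits a policy to demonstrations of a target policy by maximum likelihood. To reduce the number of demonstrations needed, one can first compress the states. The danger is *aliasing*: the target may act differently in two states that have been merged, and BC then averages the two behaviors.

Nachum and Yang [1] proved that aliasing is harmless if the representation predicts rewards and next states. The cloned policy may then differ greatly from the target, but it has the same return. Their hypothesis is strong. A small representation satisfies it only if the transition kernel is close to having low rank. Their conclusion concerns a single number, and other guarantees about that number need no structure at all. For example, rounding $Q^*$ compresses any MDP to a bounded number of cells while preserving a near-optimal policy [5, 6]. Can every MDP be compressed so that cloning preserves the return of an unknown target?

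We first determine which representations make cloning exact. They are those whose span contains the action-value differences of every policy that they can express. This requirement feeds back on itself, since each new feature creates new policies whose values must also be represented.

We then show that allowing a small error does not stop the feedback. In suitable MDPs, it simulates a fault-tolerant circuit that forces the features to approximate every Boolean function of the state. Below a constant error, no fixed representation can save even one percent of the dimension, whatever objective was used to learn it.

Finally, we show that it suffices to stop refining the representation at a random time. A refinement can matter for a given target only if it improves the log-likelihood of that target, and the total improvement is at most $\log|A|$. This gives a representation learning guarantee for every MDP, with no dependence on the number of states. The resulting size is doubly exponential in $\tilde O(1/\epsilon)$, and we prove a matching lower bound.

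## 2 Related Work

Existing guarantees for representation learning in imitation restrict either the targets [4] or the dynamics [1]. Moulin, Neu and Viano [2] weaken the latter restriction. Their saddle-point algorithm competes with any target, provided that the features realize the action values of their own softmax policies. The sufficiency half of our Theorem 1 combines this kind of closure with the gradient identity of [1]. We show that closure, stated for action differences, is also necessary for BC, and we study the size that it forces. Viano et al. [3] prove sample complexity lower bounds for offline imitation in an unknown MDP when only the target's value function is realizable. Our lower bounds concern approximation: the MDP is known, the features are freely chosen, and the demonstrations are unlimited.

Aggregations of size independent of $|S|$ are known for planning [5, 6], where only an optimal policy must survive. Guarantees based on bisimulation metrics [7] cover optimal or Lipschitz policies [8]. Neither line of work controls the clone of an arbitrary target.

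Our tools are borrowed from several areas. The upper bound uses sparse sampling [9] and an entropy increment argument of the kind found in regularity lemmas [10] and short-memory prediction [11]. The lower bound for fixed representations follows von Neumann's idea of alternating computation with error correction [12]. It uses expander codes [13] on Cayley graphs [14], hazard-free circuits [15], and the classical Pietsch–Stesin argument for the width of a cube [16].

## 3 Background

**MDP Notation.** An MDP has finite state and action sets $S,A$ with $|A|\ge2$, rewards $R:S\times A\to[-1,1]$, transitions $P$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. Let $H:=1/(1-\gamma)$. A stationary policy $\pi$ has discounted return $J(\pi)$, value functions $V^\pi,Q^\pi$, and normalized discounted state distribution $d^\pi$. We write $\langle\pi,Q\rangle(s):=\sum_a\pi(a|s)Q(s,a)$. The performance difference lemma [17] states that
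$$J(\pi_*)-J(\pi)=H\,\mathbb E_{d^{\pi_*}}\langle\pi_*-\pi,Q^\pi\rangle. \tag{1}$$
A policy is *positive* if it gives every action positive probability in every state.

**Behavioral Cloning (BC).** We use the two policy classes of [1]. For an *aggregation* $\phi:S\to Z$ with $Z$ finite, the *clone* of a target $\pi_*$ is
$$\pi_{*,Z}(z):=\mathbb E_{s\sim d^{\pi_*}}[\pi_*(s)\mid\phi(s)=z].$$
Given $N$ independent demonstrations $s\sim d^{\pi_*}$, $a\sim\pi_*(s)$, the policy $\pi_{N,Z}$ plays the empirical action distribution of each cell. Both policies are uniform on cells of zero weight.

For *features* $\phi:S\to\mathbb R^d$, let $F\subseteq\mathbb R^S$ be the span of the coordinates. A policy is *log-linear* if $\pi(a|s)\propto e^{f_a(s)}$ with all $f_a\in F$. The clone $\hat\pi$ minimizes $\mathbb E_{d^{\pi_*},\pi_*}[-\log\pi(a|s)]$ over these policies. By convexity, a log-linear $\hat\pi$ is a minimizer exactly when
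$$\sum_s d^{\pi_*}(s)\big(\pi_*(a|s)-\hat\pi(a|s)\big)f(s)=0\qquad\text{for all }a\in A,\ f\in F. \tag{2}$$
If $\mu$ has full support and $\pi_*$ is positive, the clone exists and is unique, because the loss is coercive and strictly convex once one $f_a$ is set to zero. In this case an aggregation has the same clone as its one-hot features, for which $d=|Z|$.

**Learning Goal.** We want $\mathrm{PerfDiff}(\pi,\pi_*):=|J(\pi)-J(\pi_*)|$ to be small when $\pi$ is the clone. The representation may depend on the MDP but not on the target. As in [1], the target need not be near-optimal.

## 4 Representation Size and Performance Bounds

### 4.1 Exact Representations

We begin with the representations for which aliasing costs nothing.

**Theorem 1.** *Suppose that $\mu$ has full support. For any $\phi:S\to\mathbb R^d$, the following are equivalent.*

1. *Every positive target satisfies $J(\hat\pi)\ge J(\pi_*)$.*
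2. *Every positive target satisfies $J(\hat\pi)=J(\pi_*)$.*
3. *$Q^\pi(\cdot,a)-Q^\pi(\cdot,a')\in F$ for every log-linear $\pi$ and all $a,a'\in A$.*

*Proof in Appendix B.2.*

The third condition is preserved under intersections of subspaces. Each such MDP therefore has a unique smallest exact feature space.

### 4.2 Fixed Representations

One might expect discounting to make approximate representations much smaller than exact ones, since distant rewards hardly matter. The next theorem rules this out.

**Theorem 2.** *There are absolute constants $c>0$ and $k_0$, and infinitely many $n$, with the following property. For every $\gamma\in(0,1)$ there is an MDP with $n$ states, $k_0$ actions and uniform $\mu$ such that, for every $\phi:S\to\mathbb R^d$, some positive target satisfies*
$$J(\pi_*)-J(\hat\pi)\ \ge\ c\,\gamma\Big(1-\frac dn\Big)\qquad\text{and}\qquad D_{\chi^2}(d^{\pi_*}\|\mu)\le1 .$$

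*Proof in Appendix B.3.*

Error $\epsilon$ thus requires $d\ge(1-O(\epsilon/\gamma))|S|$, and the same number of cells for an aggregation. The features and policy weights may be arbitrarily large. The $\chi^2$ bound shows that poor coverage is not the cause, since uniform offline data covers the hard target well.

The proof treats policy evaluation as a computation. A softmax of three features computes their majority, and one transition moves the result along a permutation of the states. An approximate form of Theorem 1 places the output near $F$ again, so it can be used as a new input. The representation may corrupt a small fraction of the states at each step. An expander code built into the dynamics keeps these errors from accumulating.

### 4.3 Random Representations and Sample Efficiency

We now draw the representation once, independently of the target, and keep it fixed during cloning and deployment. Each state is labeled by the rounded rewards in a sampled lookahead tree of *random depth* (Appendix A).

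**Theorem 3.** *For every MDP and every $\epsilon\in(0,1]$, Algorithm 1 returns a random aggregation $\phi:S\to Z$ with*
$$\log\log|Z|=O\Big(\frac{H^4}{\epsilon}\log^3\frac{2H|A|}{\epsilon}\Big)$$
*such that every target satisfies $\mathbb E_\phi[\mathrm{PerfDiff}(\pi_{*,Z},\pi_*)]\le\epsilon$. If $N\ge32H^4|Z||A|/\epsilon^2$, then also $\mathbb E[\mathrm{PerfDiff}(\pi_{N,Z},\pi_*)]\le\epsilon$.*

*Proof in Appendix B.4.*

Unlike the sample complexity bound in [1, Theorem 4], this one contains no representation error that must be assumed small. It is consistent with Theorem 2 because the hard target there is chosen after $\phi$. Its dependence on $\epsilon$ is essentially optimal.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $0<\epsilon\le\gamma/1500$, there is an MDP with six actions in which every random aggregation $\phi:S\to Z$ satisfying $\mathbb E_\phi[\mathrm{PerfDiff}(\pi_{*,Z},\pi_*)]\le\epsilon$ for all targets has*
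$$\log_2\log_2|Z|\ \ge\ \frac{\gamma}{1500\,\epsilon}-3 .$$

*Proof in Appendix B.5.*

**Remark (Several rewards).** The initial labels in Algorithm 1 may record any finite list of reward functions. Theorem 3 then holds for each of them, with the same proof, and the bound on $\log|Z|$ is multiplied by the length of the list.

### 4.4 Comparison to Bisimulation

Nachum and Yang give an example where cloning fails although the bisimulation error vanishes on the offline distribution. Theorem 2 shows that cloning can also fail when the error is arbitrarily small at *all* states. Consider the bisimulation metric [7], the fixed point of
$$\mathrm{bis}(s,s')=\max_a\big\{|R(s,a)-R(s',a)|+\gamma\,\mathrm{Wass}_{\mathrm{bis}}(P(s,a),P(s',a))\big\},$$
where $\mathrm{Wass}$ is the 1-Wasserstein distance.

In the MDPs of Theorem 2, each action either applies a permutation or resets to $\mu$, and rewards take at most five values. Merge two states if all their rewards agree after every sequence of at most $\ell$ permutation actions. By induction, each cell has diameter at most $2H\gamma^{\ell+1}$. The number of cells is bounded independently of $n$. Hence, for every $\ell$ and all large $n$, some clone still loses $c\gamma/2$.

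## 5 Conclusion

Low-dimensional dynamics are not needed to compress states for imitating an unknown target, provided that the representation is random. Without randomness, some MDPs allow essentially no compression. It remains open whether random real-valued features can be much smaller than random aggregations, since Theorem 4 covers only the latter.

**Limitations.** Algorithm 1 needs a simulator, and its output is too large to be practical. Our upper and lower bounds do not match in $H$. The constants in Theorem 2 are very poor. Both lower bounds concern unregularized BC and use suboptimal targets, so they do not exclude other imitation algorithms.

## References

[1] O. Nachum and M. Yang. Provable representation learning for imitation with contrastive Fourier features. NeurIPS, 2021.

[2] A. Moulin, G. Neu, and L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS, 2025.

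[3] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

[4] S. Arora, S. Du, S. Kakade, Y. Luo, and N. Saunshi. Provable representation learning for imitation learning via bi-level optimization. ICML, 2020.

[5] M. Hutter. Extreme state aggregation beyond MDPs. ALT, 2014.

[6] D. Abel, D. Hershkowitz, and M. Littman. Near optimal behavior via approximate state abstraction. ICML, 2016.

[7] N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. UAI, 2004.

[8] C. Gelada, S. Kumar, J. Buckman, O. Nachum, and M. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. ICML, 2019.

[9] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

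[10] T. Tao. Szemerédi's regularity lemma revisited. Contributions to Discrete Mathematics, 2006.

[11] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. STOC, 2018.

[12] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.

[13] M. Sipser and D. Spielman. Expander codes. IEEE Transactions on Information Theory, 1996.

[14] T. Kaufman and A. Wigderson. Symmetric LDPC codes and local testing. ICS, 2010.

[15] D. Huffman. The design and use of hazard-free switching networks. Journal of the ACM, 1957.

[16] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[17] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[18] A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

## A Pseudocode

**Algorithm 1: Lookahead representation of random depth.** Set
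$$K=\Big\lceil\frac{224H^3\log|A|}{\epsilon}\Big\rceil,\quad \rho=\frac{\epsilon}{40H\sqrt{|A|}},\quad T=\Big\lceil H\log\frac{3H}{\rho}\Big\rceil,\quad M=\Big\lceil\frac{9H^4}{\rho^2}\Big\rceil .$$

1. Round $R$ to $\tilde R$ on a grid of $\lceil3H/\rho\rceil$ points of $[-1,1]$, so that $|\tilde R-R|\le\rho/(3H)$. Label each state $s$ by $(\tilde R(s,a))_a$.
2. Draw $k$ uniformly from $\{1,\dots,K\}$.
3. Perform $kT$ rounds. In each round, draw $M$ fresh independent successors from every $P(s,a)$. The new label of $s$ is the ordered tuple of its old label and the old labels of its $M|A|$ successors.
4. Return the final labeling.

We write $\phi_j$ for the labeling after $jT$ rounds. For the analysis, we continue the rounds up to $\phi_{K+1}$, independently of $k$. Each $\phi_{j+1}$ refines $\phi_j$.

## B Proofs

### B.1 Foundational Lemmas

Our first lemma changes a target without changing its clone.

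**Lemma 5.** *Let $\mu$ have full support and let $\pi_0$ be a positive target with clone $\hat\pi$. Let $v:S\times A\to\mathbb R$ satisfy $\sum_av(s,a)=0$ for all $s$ and $v(\cdot,a)\perp F$ for all $a$. Let $e$ be the unique solution of*
$$e(s')=\gamma\sum_{s,a}P(s'|s,a)\big(e(s)\hat\pi(a|s)+v(s,a)\big).$$
*If $w(s,a):=d^{\pi_0}(s)\pi_0(a|s)+e(s)\hat\pi(a|s)+v(s,a)$ is positive everywhere, then $\pi_1(a|s)\propto w(s,a)$ has clone $\hat\pi$, and*
$$d^{\pi_1}=d^{\pi_0}+e,\qquad J(\pi_1)-J(\pi_0)=H\sum_{s,a}v(s,a)Q^{\hat\pi}(s,a).$$

*Proof.* The state marginal of $w$ is $d^{\pi_0}+e$, which equals $(1-\gamma)\mu+\gamma\sum_{s,a}P(\cdot|s,a)w(s,a)$. This flow equation identifies it as $d^{\pi_1}$. Consequently,
$$d^{\pi_1}(\pi_1-\hat\pi)=d^{\pi_0}(\pi_0-\hat\pi)+v.$$
The remaining claims follow from (2) and (1). ∎

Next we show that each level of Algorithm 1 can evaluate the policies of the previous level.

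**Lemma 6.** *Condition on the first $jT$ rounds, and fix a policy $\pi$ that is a function of $\phi_j$. There is a random $\hat Q$, a function of $(\phi_{j+1}(s),a)$, with $|\hat Q|\le H$ and $\mathbb E[(\hat Q-Q^\pi)(s,a)^2]\le\rho^2$ for all $s,a$.*

*Proof.* Put $\hat Q_0=0$. If $s_1,\dots,s_M$ are the successors of $(s,a)$ in round $jT+t$, put
$$\hat Q_t(s,a)=\tilde R(s,a)+\frac\gamma M\sum_i\langle\pi,\hat Q_{t-1}\rangle(s_i).$$
By induction, $|\hat Q_t|\le H$, and $\hat Q_t(s,a)$ is determined by $a$ and the label of $s$ after that round.

Let $e_t$ be the largest root mean square error of $\hat Q_t(s,a)$ as an estimate of $Q^\pi(s,a)$. The error splits into the rounding error, the sampling error for $V^\pi$, and the error inherited from $\hat Q_{t-1}$. The new samples are independent of $\hat Q_{t-1}$, so
$$e_t\le\frac{\rho}{3H}+\frac{H}{\sqrt M}+\gamma e_{t-1}.$$
Thus $e_T\le\rho/3+H^2/\sqrt M+\gamma^TH\le\rho$. Take $\hat Q=\hat Q_T$. ∎

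The last lemma provides the code used in Theorem 2.

**Lemma 7.** *There are an integer $D\ge2$, a finite field $\mathbb F$ of characteristic two, and a linear code $C\subseteq\mathbb F^{2D}$ of minimum distance at least $D$, with the following property. For infinitely many $n$ there are a group $G$ of order $n$, generators $\tau_1,\dots,\tau_D$, and an encoding of each $g:G\to\mathbb F_2$ as $X_g:G\to C$, such that:*

*(a) the operator $Wf(s):=\frac1{2D}\sum_i\big(f(s\tau_i)+f(s\tau_i^{-1})\big)$ has $\ell_2$ norm at most $1/16$ on mean-zero functions;*

*(b) $X_g(s)_1=g(s)$, and $X_g(s)_i=X_g(s\tau_i)_{D+i}$ for $i\le D$;*

*(c) $X_{g+g'}=X_g+X_{g'}$, and $X_{g(\tau\,\cdot)}=X_g(\tau\,\cdot)$ for all $\tau\in G$.*

*Proof.* We use the theorem of Kazhdan and Margulis [18, Chapter 3]. Let $\Gamma$ have finite index in $\mathrm{SL}_3(\mathbb Z)$, and let $\Sigma$ be a finite symmetric generating set containing the identity. Then there is $\lambda<1$ such that, in every finite quotient of $\Gamma$, averaging over $\Sigma$ has norm at most $\lambda$ on mean-zero functions.

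Take $\Gamma$ to be the kernel of reduction modulo 2, and $G$ its image modulo $2^q$. These groups have unbounded order. They are 2-groups, being subgroups of $I+2\,\mathrm{Mat}_3(\mathbb Z/2^q)$. Let $\tau_1,\dots,\tau_D$ list all words in $\Sigma$ of a fixed length $\ell$ with $\lambda^\ell\le1/16$. This gives (a).

Choose $|\mathbb F|>2D$ and a generator $\omega$ of $\mathbb F^\times$. Define $C$ by
$$\sum_{i=1}^D\omega^{2ij}\,(x_i+\omega^jx_{D+i})=0,\qquad j=1,\dots,D-1 .$$
The elements $\omega^2,\dots,\omega^{2D+1}$ are distinct and nonzero. By the Vandermonde determinant, any $D-1$ columns of this system are independent, so the distance is at least $D$.

Given $g$, put $y_1=g$. We seek $y_2,\dots,y_D:G\to\mathbb F$ such that, for all $s$,
$$X_g(s):=\big(y_1(s),\dots,y_D(s),\,y_1(s\tau_1^{-1}),\dots,y_D(s\tau_D^{-1})\big)\in C.$$
This is a linear system with $(D-1)n$ equations and as many unknowns. Suppose that it has a nonzero solution for $g=0$. The solution space then has even size, and the 2-group $G$ acts on it by left translation. Every orbit is a fixed point or has even size, and zero is fixed. So there is a nonzero fixed solution, in which each $y_i$ is constant. These constants satisfy
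$$(1+\omega^j)\sum_{i=2}^D\omega^{2ij}y_i=0,\qquad j=1,\dots,D-1.$$
Since $\omega^j\ne1$, the Vandermonde determinant forces them to vanish, a contradiction. The system therefore has a unique solution for every $g$. Property (b) holds by construction, and (c) follows from uniqueness. ∎

### B.2 Proof of Theorem 1

Subtracting $Q^{\hat\pi}(s,a')$ for a fixed $a'$ does not change (1). Hence condition 3 and (2) imply condition 2, which implies condition 1.

Assume condition 1. Take a log-linear $\pi$, actions $a\ne a'$, and $u\perp F$. Apply Lemma 5 with $\pi_0=\hat\pi=\pi$ and $v(s,\cdot)=t\,u(s)(\mathbf 1_a-\mathbf 1_{a'})$. Positivity holds for small $t$ of either sign, so
$$t\sum_su(s)\big(Q^\pi(s,a)-Q^\pi(s,a')\big)\le0$$
for both signs. The sum therefore vanishes for every $u\perp F$, which is condition 3. ∎

### B.3 Proof of Theorem 2

In this subsection, expectations and densities of sets refer to the uniform distribution on $S$.

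**The MDP.** Let $S=G$ from Lemma 7. Write elements of $\mathbb F$ in an $\mathbb F_2$-basis that starts with $1$, and represent the bits $1,0$ by $+1,-1$. Then $X_g$ is a tuple of $L:=2D\log_2|\mathbb F|$ functions $S\to\{\pm1\}$, the first of which represents $g$. Let $g_0$ be the indicator of the identity. The *seeds* are the $L$ functions forming $X_{g_0}$ and their negatives.

An action is a pair $(\sigma,b)$, where $\sigma\in\{\pm1\}$ and $b$ is one of the following moves.

- A *permutation move* $U$ gives reward $\sigma/2$ and leads to $Us$. There are $3D+1$ of them: the identity and the maps $s\mapsto\tau_is$, $s\mapsto s\tau_i$ and $s\mapsto s\tau_i^{-1}$.
- A *seed move* $\xi$, one for each seed, gives reward $(\sigma+\xi(s))/2$ and resets to the uniform distribution.
- A *plain reset*, written $0$, gives reward $\sigma/2$ and resets likewise. There are $9(3D+1)$ copies of it.

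The number of actions is an absolute constant, and each action has a doubly stochastic transition matrix.

For $m:S\to(-1,1)$, let $\pi_m$ choose $b$ uniformly and, independently, choose $\sigma$ with mean $m(s)$. Its state distribution is uniform. Its mean reward at $s$ is $m(s)/2$, so $J(\pi_m)=H\,\mathbb E[m]/2$.

Let $p\le1/10$ be the fraction of moves that are permutations, and let $\bar U$ average $f\circ U$ over them. Put $\Lambda:=(I-\gamma p\bar U)^{-1}$. The Neumann series gives $\|\Lambda-I\|\le1/9$ on both $\ell_2$ and $\ell_\infty$. The Bellman equation gives $V^{\pi_m}=\Lambda m/2+\text{const}$. Hence, for $Q=Q^{\pi_m}$,
$$\begin{aligned}
Q(s,(1,0))-Q(s,(-1,0))&=1,\\
Q(s,(1,\xi))-Q(s,(1,0))&=\xi(s)/2,\\
Q(s,(1,U))-Q(s,(1,0))&=\tfrac\gamma2\big((\Lambda m)(Us)-\mathbb E[\Lambda m]\big).
\end{aligned}\tag{3}$$

**Approximate closure.** Fix $\phi$. We may assume $d<n$, since otherwise the uniform target satisfies the theorem. Let $\epsilon\ge0$ be the supremum of $J(\pi_*)-J(\hat\pi)$ over positive targets with $D_{\chi^2}(d^{\pi_*}\|\mu)\le1$. It suffices to prove $1-d/n=O(\epsilon/\gamma)$. Write
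$$\mathrm{dist}(h):=\min_{f\in F}\mathbb E|h-f|,\qquad\kappa:=1-\tanh45,\qquad\epsilon_0:=8|A|\epsilon/\kappa.$$

Let $f$ minimize $\mathbb E[\log\cosh f-mf]$ over $F$, and put $\hat m:=\tanh f$. Then $m-\hat m\perp F$, and $\pi_{\hat m}$ is log-linear with logits $\sigma f$. By (2), $\pi_{\hat m}$ is the clone of $\pi_m$.

**Lemma 8.** *If $|m|\le1-\kappa$, then $\mathrm{dist}\big(Q^{\pi_{\hat m}}(\cdot,a)-Q^{\pi_{\hat m}}(\cdot,a')\big)\le\epsilon_0$ for all $a\ne a'$.*

*Proof.* Call this difference $q$. By duality there is $u\perp F$ with $|u|\le1$ and $\mathbb E[uq]=\mathrm{dist}(q)$. Apply Lemma 5 to $\pi_m$ with
$$v(s,\cdot)=\frac tn\,u(s)(\mathbf 1_a-\mathbf 1_{a'}),\qquad t=\frac{\kappa}{4H|A|}.$$
The transition matrices of $a$, $a'$ and $\pi_{\hat m}$ are doubly stochastic, so $\|e\|_\infty\le2Ht/n$. Thus
$$|e\pi_{\hat m}+v|\le\frac{3Ht}{n}<\frac{\kappa}{n|A|}\le d^{\pi_m}\pi_m.$$
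The new target $\pi_1$ is therefore positive, and its $\chi^2$ divergence is at most $(2Ht)^2\le1$. Hence $J(\pi_1)-J(\pi_{\hat m})\le\epsilon$.

The clone of $\pi_{-m}$ is $\pi_{-\hat m}$, so also
$$J(\pi_{\hat m})-J(\pi_m)=J(\pi_{-m})-J(\pi_{-\hat m})\le\epsilon.$$
Adding the two bounds gives $Ht\,\mathrm{dist}(q)=J(\pi_1)-J(\pi_m)\le2\epsilon$. ∎

Put $\delta:=4\epsilon_0/\gamma$ and
$$\mathcal H:=\{h:S\to[-5/4,5/4]\ :\ \mathrm{dist}(h)\le\delta\}.$$
This family is closed under negation. By (3) and Lemma 8, it contains the constants $\pm1$ and the seeds. It also contains $(\Lambda\hat m)\circ U$ whenever $|m|\le1-\kappa$, since that function is bounded by $10/9$ and has distance at most $(2/\gamma+10/9)\epsilon_0\le\delta$.

**Majority gates.** Say that a number $x$ *reads* $\sigma\in\{\pm1\}$ if $\sigma x\ge3/4$. Put $\eta:=12000\,\delta$.

**Lemma 9.** *For any $h_1,h_2,h_3\in\mathcal H$ and any permutation move $U$, there is $h\in\mathcal H$ such that the following holds for all $s$ outside a set of density at most $\eta$. If two of the numbers $h_i(Us)$ read $\sigma$, then $h(s)$ reads $\sigma$.*

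*Proof.* Let $y=12(h_1+h_2+h_3)$ and $m=\tanh y$. Then $|m|\le1-\kappa$, so $h:=(\Lambda\hat m)\circ U\in\mathcal H$.

The function $x\mapsto\log\cosh x-m(s)x$ is 2-Lipschitz and is minimized at $y(s)$. Its excess at $x$ is the KL divergence between random signs with means $m(s)$ and $\tanh x$. By Pinsker's inequality, this excess is at least $(m(s)-\tanh x)^2/2$. Since $\mathrm{dist}(y)\le36\delta$, some element of $F$ has mean excess at most $72\delta$. The minimizer does at least as well, so $\mathbb E(m-\hat m)^2\le144\delta$. By Markov's inequality, $|\Lambda(m-\hat m)|\le1/8$ outside a set of density at most
$$64\cdot(10/9)^2\cdot144\,\delta\le\eta.$$

If two inputs read $\sigma$ at $Us$, then $\sigma y(Us)\ge12(3/2-5/4)=3$. Hence $\sigma(\Lambda m)(Us)\ge\tanh3-1/9>7/8$. Unless $Us$ is in the set above, $h(s)$ reads $\sigma$. ∎

Three equal inputs transport a function along $U$. With $U$ the identity and $h_3=-1$ or $h_3=1$, we obtain AND and OR, where $+1$ means true. Negation gives NOT. We can therefore evaluate any fixed circuit of these gates within $\mathcal H$, at a cost of $\eta$ in exceptional density per gate. An AND reads false as soon as *one* input reads false, whatever the value of the other, and dually for OR.

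**Error correction.** Say that $g$ is *$\beta$-stored* if some tuple in $\mathcal H^L$ reads $X_g(s)$ for all $s$ outside a set of density at most $\beta$. We claim that, with $\zeta$ an absolute constant times $\eta$:

1. if $g$ and $g'$ are $\beta$-stored, then $g+g'$ is $(2\beta+\zeta)$-stored;
2. if $g$ is $\beta$-stored, then $g(\tau_i\,\cdot)$ is $(\beta+\zeta)$-stored;
3. if $g$ is $\beta$-stored and $\beta\le1/8$, then $g$ is $(\beta/4+\zeta)$-stored.

The first two follow from Lemma 7(c), by bitwise XOR and by transport.

For the third, let $E$ be the set where the stored tuple fails. By Lemma 7(b), each symbol of $X_g(s)$ has a copy at the corresponding neighbor $s\tau_i^{\pm1}$. Transport these $2D$ copies to $s$. For each $x\in C$ and each $I\subseteq\{1,\dots,2D\}$ with $|I|>3D/2$, form the AND which asserts that the copies agree with $x$ on $I$. Let the $j$-th output be the OR of the terms $(x,I)$ for which the $j$-th bit of $x$ is true. This circuit has constant size.

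Suppose that $s$ is not exceptional for any gate and that $W\mathbf 1_E(s)<1/4$. The set $I^*$ of positions copied from outside $E$ then has more than $3D/2$ elements, and the term $(X_g(s),I^*)$ reads true. Any $x\ne X_g(s)$ in $C$ agrees with $X_g(s)$ in at most $D$ positions, whereas $|I\cap I^*|>D$. So every term $(x,I)$ for such an $x$ has an input that reads false. All outputs are therefore correct. Finally, Lemma 7(a) and Chebyshev's inequality bound the density of $\{W\mathbf 1_E\ge1/4\}$ by $64\beta/16^2=\beta/4$. This proves the claim.

If $9\zeta\le1/8$, apply the third operation after each use of the first two. Since $9\zeta/4+\zeta\le4\zeta$, the $4\zeta$-stored functions are closed under sums and left translations. They include $g_0$, so they include every $g$. If instead $9\zeta>1/8$, then $72\zeta>1$. In either case, every $g$ is $72\zeta$-stored.

**Counting dimensions.** Let $u$ be a vertex of the polytope $F^\perp\cap[-1,1]^S$. At least $n-d$ of its coordinates equal $\pm1$. Store the indicator of $\{u\ge0\}$, and let $h\in\mathcal H$ be the first function in the tuple. Then $uh\ge\frac34|u|$ outside a set of density at most $72\zeta$, and $uh\ge-5/4$ everywhere. Since $u\perp F$,
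$$\delta\ \ge\ \mathbb E[uh]\ \ge\ \frac34\Big(1-\frac dn\Big)-144\zeta .$$
Both $\delta$ and $\zeta$ are $O(\epsilon/\gamma)$, which completes the proof. ∎

### B.4 Proof of Theorem 3

Each round raises the number of possible labels to the power $1+M|A|$. We may therefore take
$$\log|Z|\le(1+M|A|)^{KT}\,|A|\log\lceil3H/\rho\rceil,$$
which gives the stated size.

Fix a target, and let $\pi_j$ be its clone on $\phi_j$, viewed as a policy on $S$. Below, $\mathbb E_*$ averages over $s\sim d^{\pi_*}$ only. The symbol $\mathbb E$ also averages over $a\sim\pi_*(s)$, the sampled successors and the demonstrations. Write $\|X\|:=(\mathbb EX^2)^{1/2}$. By the definition of the clone,
$$\mathbb E_*\langle\pi_*,X\rangle=\mathbb E_*\langle\pi_j,X\rangle\quad\text{whenever $X$ is a function of }(\phi_j(s),a). \tag{4}$$
Let $\kappa_j:=\mathbb E\,D_{\mathrm{KL}}(\pi_j(s)\|\pi_{j-1}(s))$. This is the expected drop in the conditional entropy of $a$ when $\phi_{j-1}(s)$ is refined to $\phi_j(s)$. Hence
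$$\sum_{j=1}^{K+1}\kappa_j\le\log|A|. \tag{5}$$

Fix $k$ and put $\kappa:=\kappa_k+\kappa_{k+1}$. Let $\nu$ be either $\pi_k$ or the empirical policy on $\phi_k$, and let $\Delta(s):=\sum_a|\nu(a|s)-\pi_k(a|s)|$. Write $Q=Q^\nu$ and $Q'=Q^{\pi_{k-1}}$. Lemma 6, applied conditionally on the demonstrations, gives estimates $\hat Q$ and $\hat Q'$ that are functions of $(\phi_{k+1},a)$ and $(\phi_k,a)$ respectively. With $r:=\rho\sqrt{|A|}=\epsilon/(40H)$,
$$\big\|\max_a|\hat Q-Q|\big\|\le r,\qquad\big\|\max_a|\hat Q'-Q'|\big\|\le r.$$
Put $Y:=Q-Q'$ and $\hat Y:=\hat Q-\hat Q'$. Then $|\hat Y|\le2H$, and $\|\hat Y\|^2=\mathbb E\langle\pi_{k+1},\hat Y^2\rangle$ by (4).

**Consecutive clones have similar values.** Let $B:=V^\nu-V^{\pi_{k-1}}$, so that $Y=\gamma PB$. The distribution one step after $(d^{\pi_*},\pi_*)$ is at most $d^{\pi_*}/\gamma$. Jensen's inequality therefore gives $\|Y\|\le\sqrt\gamma\,\|B\|$. Moreover,
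$$B=\langle\pi_{k+1},\hat Y\rangle+\langle\pi_k-\pi_{k+1},\hat Y\rangle+\langle\pi_k,Y-\hat Y\rangle+\langle\pi_k-\pi_{k-1},Q'\rangle+\langle\nu-\pi_k,Q\rangle .$$
By the inequalities of Jensen and Pinsker,
$$\begin{aligned}\|B\|&\le\|\hat Y\|+2H\sqrt{2\kappa_{k+1}}+2r+H\sqrt{2\kappa_k}+H\|\Delta\|\\&\le\|\hat Y\|+4H\sqrt\kappa+2r+H\|\Delta\|.\end{aligned}$$
Since $\|\hat Y\|\le\sqrt\gamma\|B\|+2r$ and $1/(1-\sqrt\gamma)\le2H$, we obtain
$$\|\hat Y\|\le8H^2\sqrt\kappa+8Hr+2H^2\|\Delta\|. \tag{6}$$

**The performance difference is of second order.** By (1) and (4),
$$\frac{J(\pi_*)-J(\nu)}H=\mathbb E_*\langle\pi_{k+1}-\pi_k,\hat Y\rangle+\mathbb E_*\langle\pi_*-\pi_k,Q-\hat Q\rangle+\mathbb E_*\langle\pi_k-\nu,Q\rangle .$$
The last two terms have expected absolute values at most $2r$ and $H\|\Delta\|$. For the first, note that any distributions $p,q$ satisfy
$$p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2,\qquad\sum_a(\sqrt p-\sqrt q)^2\le D_{\mathrm{KL}}(p\|q).$$
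With $p=\pi_{k+1}$ and $q=\pi_k$, Cauchy–Schwarz bounds its expected absolute value by $2\sqrt\kappa\,\|\hat Y\|+2H\kappa$. Substituting (6), and using $2xy\le x^2+y^2$ and $r\le1$, gives
$$\mathbb E\,\mathrm{PerfDiff}(\nu,\pi_*)\le28H^3\kappa+10Hr+H^2\|\Delta\|+2H^3\|\Delta\|^2. \tag{7}$$
By (5), the first term averages over $k$ to at most $56H^3\log|A|/K\le\epsilon/4$. The second equals $\epsilon/4$. This proves the claim for $\nu=\pi_k$, where $\Delta=0$.

**Finite samples.** In a cell containing $i\ge1$ demonstrations, the mean of $\Delta^2$ is at most $|A|/i$ by Cauchy–Schwarz. In an empty cell it is at most $4$. Both bounds are at most $2|A|/(i+1)$. For a cell of probability $w>0$, the count is binomial and $\mathbb E[1/(i+1)]\le1/(Nw)$. Summing over cells,
$$\|\Delta\|^2\le\frac{2|Z||A|}{N}\le\frac{\epsilon^2}{16H^4}.$$
The last two terms of (7) thus add at most $3\epsilon/8$. ∎

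### B.5 Proof of Theorem 4

**The MDP.** Let $\ell:=\lfloor\gamma/(1500\epsilon)\rfloor-1$, and let $\mathcal W$ be the set of binary words of length at most $\ell$. A state is $(b,x)$, with color $b\in\{0,1\}$ and $x\in\{0,1\}^{\mathcal W}$. The initial distribution is uniform.

For $i\in\{0,1\}$, the action $\mathsf{go}_i$ gives reward zero and leads to $(1-b,x')$. Here $x'_w=x_{iw}$ for $|w|<\ell$, and the other bits of $x'$ are fresh and uniform. The actions $\mathsf{skip}$, $\mathsf{pay}$, $\mathsf{root}$ and $\mathsf{color}$ reset to $\mu$, with rewards $0$, $1$, $x_\emptyset$ and $b$ respectively.

For a fixed $\phi$, a fixed color $b$ and uniform $x$, let $p_{b,w}(x):=\mathbb E[x_w\mid\phi(b,x)]$. Define
$$\psi(p):=\frac{(1+\gamma)p}{1+\gamma p},\qquad\Psi(p):=\int_0^p\psi,\qquad\Phi(p):=p\Psi(1)-\Psi(p).$$
On $[0,1]$ we have $\psi'\in[1/2,2]$, and $\Phi(0)=\Phi(1)=0$. It follows that
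$$p(1-p)/4\le\Phi(p)\le p(1-p). \tag{8}$$
We measure how much $\phi$ forgets about $x_w$ by $u_{b,w}:=\mathbb E_x\Phi(p_{b,w}(x))$.

**The root and the color.** Consider the target that plays $\mathsf{root}$ when $x_\emptyset=1$ and skips otherwise. Both it and its clone have uniform state distribution, and their returns differ by $H\,\mathbb E_\mu\mathrm{Var}(x_\emptyset\mid\phi)$. Conditioning also on the color only reduces the expected variance, so (8) gives $\mathbb E_\phi u_{b,\emptyset}\le2\epsilon$. The analogous target for $\mathsf{color}$ gives $\mathbb E_\phi\chi\le\epsilon$, where $\chi:=\mathbb E_\mu\mathrm{Var}(b\mid\phi)$.

**One step down the tree.** Fix $b$, $i$ and a word $w$ with $|w|<\ell$. Let $\pi_*$ play $\mathsf{go}_i$ in color $b$ when $x_{iw}=1$, play $\mathsf{pay}$ in color $1-b$ when $x_w=1$, and skip otherwise. The flow equation gives
$$d^{\pi_*}(b,x)=\frac{\alpha}{2^{|\mathcal W|}},\qquad d^{\pi_*}(1-b,x)=\frac{\alpha(1+\gamma x_w)}{2^{|\mathcal W|}},\qquad\alpha=\frac2{4+\gamma}\ge\frac25 .$$

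Let $\pi'$ be the clone on the refinement of $\phi$ that also records the color. It plays $\mathsf{go}_i$ with probability $p_{b,iw}$ in color $b$, and $\mathsf{pay}$ with probability $\psi(p_{1-b,w})$ in color $1-b$.

Apply (1) to $\pi'$. Within each color, $\pi'$ matches the target's overall action frequencies under $d^{\pi_*}$, so constant action-value differences contribute nothing. In color $1-b$, the difference between paying and skipping is the constant $1$. In color $b$, the difference between going and skipping is $\gamma\,\mathbb E[\psi(p_{1-b,w}(x'))\mid x]$ plus a constant.

Let $x$ be uniform, and let $x'$ be its successor under $\mathsf{go}_i$, which is also uniform. Write $y=p_{b,iw}(x)$ and $p=p_{1-b,w}(x')$. Then
$$\begin{aligned}\frac{J(\pi_*)-J(\pi')}{H\alpha\gamma}&=\mathbb E[(x'_w-y)\psi(p)]=\mathbb E[(p-y)\psi(p)]\\&\ge\mathbb E[\Psi(p)-\Psi(y)]=u_{b,iw}-u_{1-b,w}.\end{aligned}\tag{9}$$
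The last three steps use $\mathbb E[x'_w\mid p]=p$, the convexity of $\Psi$, and $\mathbb Ep=\mathbb Ey=1/2$.

We next compare $\pi'$ with the clone $\pi_{*,Z}$ on $\phi$ itself. In each cell, $\pi_{*,Z}$ mixes the two values of $\pi'$ according to the $d^{\pi_*}$-weights of the colors. The total variation distance between the policies at $s$ is therefore at most the conditional weight of the other color in the cell of $s$. Since $d^{\pi_*}$ varies by a factor of at most two, this is at most twice the corresponding weight under $\mu$. Its $\mu$-average is thus at most $4\chi$.

Also $d^{\pi'}\le2\mu$: starts and resets contribute at most $\mu$, and the single $\mathsf{go}_i$ step that can follow contributes at most $\mu$. Action values lie in $[0,H]$, so (1) gives
$$|J(\pi')-J(\pi_{*,Z})|\le8H^2\chi.$$
The color target has performance difference exactly $H\chi$, so in fact $H\,\mathbb E_\phi\chi\le\epsilon$. Taking expectations in (9) now yields
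$$\mathbb E_\phi[u_{b,iw}-u_{1-b,w}]\le\frac{\epsilon+8H\epsilon}{H\alpha\gamma}\le\frac{23\epsilon}\gamma .$$

**Counting cells.** By induction on $|w|$, we have $\mathbb E_\phi u_{0,w}\le23(\ell+1)\epsilon/\gamma\le1/64$ for all $w\in\mathcal W$. By (8),
$$\mathbb E_{\phi,x}[p_{0,w}(1-p_{0,w})]\le1/16.$$
The binary entropy of $p$, in bits, is at most $2\sqrt{p(1-p)}$. By Jensen's inequality, $\phi(0,x)$ therefore carries on average at least half a bit of information about each $x_w$. These bits are independent, so, with mutual information $I$ computed for fixed $\phi$,
$$\log_2|Z|\ \ge\ \mathbb E_\phi I\big(x;\phi(0,x)\big)\ \ge\ \sum_{w\in\mathcal W}\mathbb E_\phi I\big(x_w;\phi(0,x)\big)\ \ge\ \frac{|\mathcal W|}2\ \ge\ 2^{\ell-1}.$$
Since $\ell-1\ge\gamma/(1500\epsilon)-3$, the theorem follows. ∎
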